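# Minimax random directions search for quadratic objectives under proportional noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many noisy function measurements are needed to minimize an $N$-dimensional convex quadratic with condition number $\kappa$ when the noise is proportional to the objective. For a bounded initial distance and a minimum value of order one, expected error $\varepsilon$ requires
$$\Theta\Big(\frac{N^2}{\varepsilon}+N^3\log\Big(1+\frac{\kappa}{N\varepsilon}\Big)\Big)$$
measurements, provided $N\ge16$, $\kappa\le e^N$ and $\varepsilon$ is below an absolute constant. The lower bound holds for all randomized adaptive algorithms, already for Gaussian least squares. The upper bound is attained by a second-order random directions scheme and needs only a second-moment condition on the noise. Thus first-order search is optimal for budgets up to order $N^3$. Beyond that point, the effect of the condition number decays exponentially on the time scale $N^3$, and no algorithm removes it faster. For Gaussian least squares with $p\le N/8$ measurements sharing common random numbers, the time scale is of exact order $N^3/p$.

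## 1 Introduction

A simulated cost often fluctuates more when it is large. The squared error of a linear model with Gaussian inputs and errors, for example, has standard deviation $\sqrt2$ times its mean. We study simulation optimization under such proportional noise for the objective
$$f(x)=f^*+(x-x^*)^\top H(x-x^*),\qquad x\in\mathbb R^N. \tag{1}$$
Here $I\preceq H\preceq\kappa I$, $|x^*|\le1$ and $1\le f^*\le2$, and all three quantities are unknown. Measurements may be taken anywhere in $\mathbb R^N$. The goal is a point $\hat x$ whose error $f(\hat x)-f^*$ is small.

Random directions stochastic approximation (RDSA) [8] and simultaneous perturbation stochastic approximation (SPSA) [14] estimate a gradient from two measurements. Spall [15] added a Hessian estimate, using four measurements in all. Prashanth, Bhatnagar, Fu and Marcus [11] reduced this to three with asymmetric Bernoulli perturbations, and Pachal et al. [10] give higher-order versions. In [11] these schemes are compared through their asymptotic mean square error. By that criterion a Newton step only ties with iterate averaging; see also [4]. The comparison leaves open when estimating the Hessian is worth its cost, and whether some other method could do much better.

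Minimax results are mostly for additive noise of bounded variance. Shamir [13] obtained the error $N^2/T$ for strongly convex quadratics after $T$ measurements. Yu et al. [17] determined the asymptotic dependence on the Hessian for quadratics on a ball. For smooth strongly convex functions, sharp rates are given in [18, 19], with sample complexity at most quadratic in $N$. Chen and Wild [3] give upper bounds under multiplicative noise. To our knowledge, the joint dependence on $N$, $\kappa$ and $\varepsilon$ under proportional noise has not been determined.

The closest lower bound is due to Rajaraman and Han [12], who obtain the dimension exponent $5/2$ for Lipschitz convex objectives with additive noise. They hide the minimizer behind a random linear map, and they control that map through its posterior Fisher information and a Sobolev inequality. Our lower bound also uses a hidden map and its posterior Fisher information. The new ingredients are a matrix inequality of Hardy type and a log-determinant potential. Together they bound the rate of *geometric* growth of the information, which produces both the exponent $3$ and the logarithm.

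Our algorithm is assembled from known parts:

- The gradient and Hessian estimates are those of [11].
- Shaping perturbations by a learned matrix is familiar from [6, 17, 18].
- Scaling perturbations by $\sqrt f$ appears in [3].
- Improving a preconditioner in stages is used in [7].
- With common random numbers we use the projection estimator of Azizyan, Krishnamurthy and Singh [1], who found its sample complexity for non-adaptive random projections.

Our contributions are as follows. Write
$$\Psi_p(\varepsilon)=\frac{N^2}{\varepsilon}+\frac{N^3}{p}\log\Big(1+\frac{p\kappa}{N\varepsilon}\Big).$$

**Upper bound.** For $\kappa\le e^N$, second-order RDSA with shaped perturbations reaches expected error $\varepsilon$ with $O(\Psi_1(\varepsilon))$ measurements, under any martingale difference noise of variance at most $2f(x)^2$. For Gaussian least squares with up to $p\le N$ measurements per simulation run, $O(\Psi_p(\varepsilon))$ measurements suffice (Theorem 3).

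**Lower bound.** For Gaussian least squares with $N\ge16$, $p\le N/8$ and small $\varepsilon$, every algorithm needs $\Omega(\Psi_p(\varepsilon))$ measurements (Theorems 4 and 5).

**The role of the Hessian.** RDSA with isotropic perturbations and deterministic gains needs order $N^2\kappa/\varepsilon$ measurements, even if its steps use the exact inverse Hessian (Proposition 1). The benefit of the Hessian therefore comes from shaping the perturbations. For large $\kappa\le e^N$ and small $p/N$, learning $H$ within a factor of two costs $\Theta((N^3/p)\log\kappa)$ measurements (Corollary 1).

Table 1 restates the result in terms of the budget.

| Budget $T$ | Minimax error | Attained by |
|---|---|---|
| $T\lesssim N^3$ | $N^2\kappa/T$ | first-order RDSA |
| $N^3\lesssim T\lesssim N^3\log\kappa$ | $(N^2\kappa/T)\,e^{-\Theta(T/N^3)}$ | RDSA with a partly learned Hessian |
| $T\gtrsim N^3\log\kappa$ | $N^2/T$ | RDSA with a fully learned Hessian |

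*Table 1: Order of the minimax error for $p=1$, wherever it is below a small absolute constant.*

Section 2 treats gradient search with a fixed preconditioner, and Section 3 learns the preconditioner. Section 4 proves the lower bound, and Section 5 concludes. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm.

## 2 First-order RDSA with a fixed preconditioner

The scheme in this section takes a positive definite matrix $\bar H$, a number $\Lambda\ge1$, and parameters $\varepsilon,\beta\in(0,1/2]$. It is designed for the case
$$H\preceq\bar H\preceq\Lambda H,\qquad \bar H\preceq4\kappa I. \tag{2}$$
The choice $\bar H=\kappa I$, $\Lambda=\kappa$ always satisfies (2) and gives a first-order method.

### 2.1 Gradient estimate

A perturbation $d\in\mathbb R^N$ has independent coordinates, equal to $-1$ with probability $2/3$ and to $2$ with probability $1/3$. Thus $Ed_i=0$, $Ed_i^2=2$, $Ed_i^4=6$ and $|d|^2\le4N$. Each perturbation is drawn independently of the past. Set
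$$\eta=\frac{\varepsilon}{20},\qquad \rho=1-\frac1{4\Lambda},\qquad K=\Big\lceil4\Lambda\log\Big(e+\frac{4\kappa}{\Lambda\eta}\Big)\Big\rceil,\qquad \nu_t=\min\{1,\eta\rho^{-(K-t)/2}\}.$$
Start at $x_1=0$, and do the following for $t=1,\dots,K$.

1. Form $\lceil8\log(K/\beta)\rceil$ averages of 32 measurements each at $x_t$. Let $\hat f_t$ be the larger of their median and $1/2$, and put $\delta_t=(\hat f_t/N)^{1/2}$.
2. For each of $\lceil300N^2/\nu_t\rceil$ perturbations $d$, take measurements $y^\pm$ at $x_t\pm\delta_t\bar H^{-1/2}d$. Let $\hat g_t$ be the average of the vectors $d\,(y^+-y^-)/(4\delta_t)$.
3. Put $x_{t+1}=x_t-\frac14\bar H^{-1/2}\hat g_t$.

Let $\bar x$ be the average of $x_1,\dots,x_K$ with weights proportional to $\rho^{K-t}$. The output is $\hat x=\bar x$ if $|\bar x|\le1+\sqrt\kappa$, and $\hat x=0$ otherwise.

### 2.2 Main results

We use the following assumptions.

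**(A1)** The objective has the form (1), with $I\preceq H\preceq\kappa I$, $|x^*|\le1$ and $1\le f^*\le2$. The bound $\kappa$ is known.

**(A2)** A measurement at $x$ is $y=f(x)+\xi$. Conditionally on $x$ and the past, $\xi$ has mean zero and variance at most $2f(x)^2$.

**(A3)** *(Least squares with $p$ points per run.)* Before each simulation run the algorithm chooses at most $p$ points. The run draws $a\sim\mathcal N(0,H)$ and $b=a^\top x^*+w$, with independent $w\sim\mathcal N(0,f^*)$. It returns $(a^\top x-b)^2$ at every chosen point $x$. Runs are independent, and each returned value counts as one measurement.

Runs of (A3) with a single point satisfy (A2). A larger constant in (A2) can be reduced to 2 by averaging repeated measurements. An *algorithm with budget $T$* chooses its points as measurable functions of a random seed and of the earlier measurements, and takes at most $T$ measurements.

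Write
$$B=\bar H^{-1/2}H\bar H^{-1/2},\qquad e_t=\bar H^{1/2}(x_t-x^*),\qquad \Delta_t=e_t^\top Be_t=f(x_t)-f^*.$$
Condition (2) gives $I/\Lambda\preceq B\preceq I$ and $|e_1|^2\le4\kappa$. Call $\hat f_t$ *accurate* if $|\hat f_t-f(x_t)|\le f(x_t)/2$.

**Lemma 1 (Moments of the gradient estimate).** *Assume (A1), (A2) and (2), and condition on the past up to the computation of $\hat f_t$. If $\hat f_t$ is accurate, then $E\hat g_t=2Be_t$ and $E|\hat g_t-2Be_t|^2\le4\nu_tf(x_t)$.*

*Proof.* The two function values are $f^*+(e_t\pm\delta_td)^\top B(e_t\pm\delta_td)$. Their difference is $4\delta_td^\top Be_t$, and $Edd^\top=2I$. This gives the mean.

Each value is at most $2f(x_t)+8N\delta_t^2\le14f(x_t)$. By (A2), a measurement at $x$ has second moment at most $3f(x)^2$. Hence $E[(y^+-y^-)^2\mid d]\le12\cdot196f(x_t)^2$. Since $\delta_t^2\ge f(x_t)/(2N)$, each term of the average has second moment at most $1176N^2f(x_t)$. The centered terms are martingale differences, and the claim follows. ∎

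**Theorem 1 (Error of the gradient search).** *Assume (A1) and (A2). The scheme uses at most*
$$C\big(N^2\Lambda/\varepsilon+K(N^2+\log(K/\beta))\big) \tag{3}$$
*measurements, and $f(\hat x)-f^*\le9\kappa^2$ always. If (2) holds, there is an event $\mathcal E$ with $P(\mathcal E)\ge1-\beta$ and $E[(f(\hat x)-f^*)1_{\mathcal E}]\le\varepsilon/2$.*

*Proof.* We have $\sum_t\rho^{(K-t)/2}\le8\Lambda$. Hence $\sum_t1/\nu_t\le K+8\Lambda/\eta$, which gives (3).

If $|\bar x|>1+\sqrt\kappa$, then $f(\bar x)-f^*>\kappa\ge f(0)-f^*$. So $f(\hat x)\le f(\bar x)$ in every case. Also $f(\hat x)-f^*\le\kappa(2+\sqrt\kappa)^2\le9\kappa^2$.

Let $\mathcal E_t$ be the event that $\hat f_1,\dots,\hat f_t$ are accurate, and put $\mathcal E=\mathcal E_K$. By Chebyshev's inequality, each average in step 1 misses $f(x_t)$ by more than $f(x_t)/2$ with conditional probability at most $1/4$. The Azuma–Hoeffding inequality then gives $P(\mathcal E)\ge1-\beta$.

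On $\mathcal E_t$, Lemma 1 bounds the conditional mean of $|e_{t+1}|^2$ by
$$|e_t-\tfrac12Be_t|^2+\tfrac14\nu_t(2+\Delta_t)\le|e_t|^2-\tfrac12\Delta_t+\tfrac12\nu_t\le\rho|e_t|^2-\tfrac14\Delta_t+\tfrac12\nu_t.$$
Here we used $|Be_t|^2\le\Delta_t$, $\nu_t\le1$ and $\Delta_t\ge|e_t|^2/\Lambda$. Multiply by $\rho^{K-t}1_{\mathcal E_t}$, take expectations and sum over $t$:
$$\frac14\sum_{t=1}^K\rho^{K-t}E[\Delta_t1_{\mathcal E}]\le4\kappa\rho^K+\frac12\sum_{t=1}^K\rho^{K-t}\nu_t\le5\Lambda\eta.$$
The weights sum to $4\Lambda(1-\rho^K)\ge2\Lambda$. By convexity, $E[(f(\bar x)-f^*)1_{\mathcal E}]\le10\eta=\varepsilon/2$. ∎

### 2.3 Convergence rates

Take $\bar H=\kappa I$, $\Lambda=\kappa$ and $\beta=\varepsilon/(18\kappa^2)$. For $\kappa\le e^N$, Theorem 1 shows that first-order RDSA reaches expected error $\varepsilon$ with $O(N^2\kappa/\varepsilon)$ measurements. Deterministic matrix gains alone cannot improve this order.

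**Proposition 1 (Isotropic perturbations).** *Let $N\ge2$ and $f^*=1$. Let $H$ be diagonal, with $\lceil N/2\rceil$ entries equal to $1$ and the rest equal to $\kappa$. Under (A3) with $p=1$, consider*
$$x_{t+1}=x_t-\Gamma_t\,d_t\frac{y_t^+-y_t^-}{2\delta_t},\qquad t\le T,\quad x_1=0,$$
*where $y_t^\pm$ is measured at $x_t\pm\delta_td_t$. The coordinates of the $d_t$ are i.i.d. and bounded, with mean $0$ and variance $1$. The matrices $\Gamma_t$ and the numbers $\delta_t>0$ are deterministic and may depend on $H$. If $\hat x$ is any deterministic weighted average of the iterates, then for some $|x^*|\le1$,*
$$Ef(\hat x)-f^*\ge\tfrac1{32}\min\{1,N^2\kappa/T\}.$$

The proof is in Appendix A. The proposition covers first-order RDSA with such perturbations, Bernoulli SPSA, iterate averaging, and Newton steps with the exact Hessian.

## 3 Second-order RDSA with shaped perturbations

Start from $\bar H_0=\kappa I$. In stage $j=0,\dots,J-1$, form a symmetric estimate $\hat B_j$ of $B_j=\bar H_j^{-1/2}H\bar H_j^{-1/2}$, and set
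$$\bar H_{j+1}=\bar H_j^{1/2}\,\Upsilon\big(\hat B_j+\tfrac13I\big)\,\bar H_j^{1/2}. \tag{4}$$
The operator $\Upsilon$ raises all eigenvalues below $1/6$ to $1/6$. After the last stage, run the scheme of Section 2 with $\bar H=\bar H_J$.

### 3.1 Hessian estimate

Fix a stage, and write $Q=\bar H_j^{-1/2}$ and $B=B_j$.

**Asymmetric Bernoulli perturbations.** Take measurements $y^\pm$ at $\pm\sqrt\kappa\,Qd$ and $y$ at $0$. Put $Y=(y^++y^--2y)/(2\kappa)$, and let $Y^c$ be $Y$ clipped to $[-6000N^2,6000N^2]$. Following [11], define the matrix $M$ by
$$M_{ii}=(d_i^2-2)/2,\qquad M_{il}=d_id_l/8\quad(i\ne l).$$
The estimate $\hat B$ is the average of $MY^c$ over $m$ repetitions.

**Common random numbers.** Under (A3) with $3\le p\le N$, put $k=\lfloor(p-1)/2\rfloor\ge p/4$. Let $P$ be the projection onto a uniformly random $k$-dimensional subspace, with orthonormal basis $u_1,\dots,u_k$. In one run, measure at $0$ and at all the points $\pm Qu_i$. Since $b\ne0$ almost surely,
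$$\frac{y(-Qu_i)-y(Qu_i)}{4\sqrt{y(0)}}=\operatorname{sign}(b)\,u_i^\top Qa.$$
The run therefore reveals $z=PQa$ up to sign, and $Qa\sim\mathcal N(0,B)$. Following [1], let $\hat B$ be the average over $m$ runs of
$$\frac1\alpha\Big(zz^\top-\frac{\alpha'N}{k}|z|^2I\Big),\qquad \alpha'=\frac{k(N-k)}{N(N-1)(N+2)},\quad \alpha=\frac{k(k+2)}{N(N+2)}-\alpha'.$$

We use the first estimate under (A2), where we set $p=1$, and also under (A3) when $p\le2$. Otherwise we use the second.

### 3.2 Main results

Throughout this subsection we assume (A1), and either (A2) with $p=1$ or (A3) with $p\le N$.

**Lemma 2 (Error of the Hessian estimate).** *For a suitable $m$, a stage uses at most $C(N^2/p)(N+\log(1/\beta))$ measurements. If $B\preceq I$, then $\|\hat B-B\|\le1/6$ with conditional probability at least $1-\beta$.*

The proof is in Appendix B.

**Theorem 2 (Convergence of the preconditioner).** *With probability at least $1-J\beta$,*
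$$H\preceq\bar H_J\preceq2H+2^{-J}\kappa I.$$

*Proof.* The inequalities hold for $J=0$. Suppose they hold at stage $j$, so that $B_j\preceq I$. On the event of Lemma 2,
$$B_j+\tfrac16I\preceq\hat B_j+\tfrac13I\preceq B_j+\tfrac12I.$$
Thus $\Upsilon$ has no effect, and (4) gives $H\preceq\bar H_{j+1}\preceq H+\frac12\bar H_j$. This completes the induction. ∎

**Theorem 3 (Upper bound).** *Let $\kappa\le e^N$ and $\varepsilon\le1/2$. With suitable $J$, $\Lambda$ and $\beta$, the scheme achieves $Ef(\hat x)-f^*\le\varepsilon$ with at most $C\Psi_p(\varepsilon)$ measurements.*

*Proof.* Choose
$$\Lambda_*=\min\{\kappa,\max\{1,N\varepsilon/p\}\},\quad J=\lceil\log_2(\kappa/\Lambda_*)\rceil,\quad\Lambda=3\Lambda_*,\quad\beta=\frac{\varepsilon}{18\kappa^2(J+1)}.$$
On the event of Theorem 2, $\bar H_J$ satisfies (2). By Theorem 1, the expected error is at most $\varepsilon/2+9\kappa^2(J+1)\beta=\varepsilon$.

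To count measurements, put $l=\log(1/\varepsilon)$. We have
$$J\le3N,\qquad \Lambda\le3N/p,\qquad K\le C\Lambda(1+J+l),\qquad \log(K/\beta)\le C(N+l).$$
Separating the cases $l\le N$ and $l>N$ gives $Jl\le JN+3l^2\le JN+C/\varepsilon$. Lemma 2 and (3) now bound the total by
$$C\Big(\frac{JN^2}{p}(N+l)+\frac{N^2\Lambda}{\varepsilon}+\Lambda(1+J+l)(N^2+l)\Big)\le C\Big(\frac{JN^3}{p}+\frac{N^2\Lambda_*}{\varepsilon}\Big).$$
Let $\zeta=p\kappa/(N\varepsilon)$. If $J>0$, then $1<\kappa/\Lambda_*\le\zeta$, so $J\le2\log_2(1+\zeta)$. Moreover
$$\frac{N^2\Lambda_*}{\varepsilon}\le\frac{N^2}{\varepsilon}+\frac{N^3}{p}\min\{\zeta,1\}.$$
Both terms of the total are therefore at most $C\Psi_p(\varepsilon)$. ∎

## 4 A lower bound for all algorithms

In this section we assume (A3), with $N\ge16$ and $1\le p\le N/8$. Fix an algorithm with budget $T\ge1$.

### 4.1 Hard instances

Let $n=\lfloor N/2\rfloor$ and $\lambda=(\kappa-1)/(9N)$, and note that $n-p-1\ge N/4$. Let $A$ be an $n\times N$ standard Gaussian matrix. Independently, let $\theta\in\mathbb R^N$ have i.i.d. coordinates with density $\sqrt N\cos^2(\pi\sqrt Nu/2)$ on $|u|\le N^{-1/2}$. Then $|\theta|\le1$. The gradient $s^{\rm pr}$ of the log-density of $\theta$ satisfies $E|s^{\rm pr}|^2=\pi^2N^2$. Define
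$$f(x)=2-2\theta^\top x+|x|^2+\lambda|Ax|^2.$$
Here $H=I+\lambda A^\top A$, $x^*=H^{-1}\theta$ and $f^*\in[1,2]$. Assumption (A1) holds whenever $\|A\|\le3\sqrt N$. This event has probability at least $1-e^{-N/2}\ge7/8$ [16, Corollary 5.35].

**The observations.** The vector $\omega=(a,-b)$ is centered Gaussian with covariance
$$\Omega=\begin{pmatrix}H&-\theta\\-\theta^\top&2\end{pmatrix}.$$
Let $\Omega^0$ be this matrix with $\theta=0$. For $x\in\mathbb R^N$ and $u\in\mathbb R$, we have $|2u\theta^\top x|\le(|x|^2+2u^2)/\sqrt2$ and $|2u\theta^\top x|\le|x|^2+u^2$. These give
$$\tfrac14\Omega^0\preceq\Omega\preceq2\Omega^0,\qquad\Omega\succeq\operatorname{diag}(\lambda A^\top A,1). \tag{5}$$

We give the algorithm additional information. In run $t$, take an orthonormal basis of the span of the vectors $(x,1)$, where $x$ ranges over the chosen points. Arrange this basis as the columns of a matrix
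$$\tilde X_t=\begin{pmatrix}X_t\\q_t^\top\end{pmatrix}\in\mathbb R^{(N+1)\times p_t},$$
and reveal $r_t=\tilde X_t^\top\omega_t$. This vector determines the measurements of the run. We have $p_t\le p$ and $\sum_tp_t\le T$. By adding empty runs, we may assume that there are exactly $T$ runs.

Let $\mathcal F_t$ be generated by the seed and $r_1,\dots,r_t$. Then $\tilde X_t$ is $\mathcal F_{t-1}$-measurable. Put
$$\Sigma_t=\tilde X_t^\top\Omega\tilde X_t,\qquad Z_t=AX_t,\qquad D_t=X_t\Sigma_t^{-1}X_t^\top,$$
and define $D_t^0$ in the same way from $\Omega^0$. For a run with a single point $x$, the matrix $D_t$ is $xx^\top/f(x)$. From (5),
$$\Sigma_t\succeq\tfrac14I,\qquad\Sigma_t\succeq\lambda Z_t^\top Z_t+q_tq_t^\top,\qquad\tfrac12D_t^0\preceq D_t\preceq4D_t^0,\qquad\operatorname{tr}D_t\le4p_t. \tag{6}$$

**The scores.** Up to a constant, the log-likelihood of run $t$ is $\ell_t=-\frac12\log\det\Sigma_t-\frac12r_t^\top\Sigma_t^{-1}r_t$. Put $z=\Sigma_t^{-1/2}r_t$ and $G_t=\Sigma_t^{-1/2}(zz^\top-I)\Sigma_t^{-1/2}$. Differentiation gives
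$$\nabla_A\ell_t=\lambda Z_tG_tX_t^\top,\qquad\nabla_\theta\ell_t=-X_tG_tq_t.$$
Let $E_t$ denote expectation given $(A,\theta,\mathcal F_{t-1})$. Under $E_t$ the vector $z$ is standard Gaussian, so both scores have mean zero. For any fixed vector $w$,
$$E_t(zz^\top-I)^2=(p_t+1)I,\qquad E_t\big[(zz^\top-I)ww^\top(zz^\top-I)\big]=|w|^2I+ww^\top.$$
Combining these identities with the second inequality in (6) gives
$$E_t[\nabla_A\ell_t^\top\nabla_A\ell_t]\preceq2p\lambda D_t,\qquad E_t[\nabla_\theta\ell_t\nabla_\theta\ell_t^\top]\preceq2D_t. \tag{7}$$

### 4.2 Main results

By (7), learning $\theta$ requires $\sum_tD_t$ to be large in many directions. We first show that $D_t$ can be large only where much is already known about $A$. Define
$$\mathcal H_t=\sigma(\theta,\mathcal F_t),\qquad S_t=-A+\sum_{i\le t}\nabla_A\ell_i,\qquad\bar D_t=E[D_t\mid\mathcal H_{t-1}].$$
Given $\mathcal H_t$, the density of $A$ is proportional to $\exp(-\frac12\|A\|_F^2+\sum_{i\le t}\ell_i)$. The matrix $S_t$ is the gradient of its logarithm. The range of $\bar D_t$ lies in the range of $X_t$, so $\operatorname{rank}\bar D_t\le p_t$.

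**Lemma 3 (Matrix Hardy inequality).** *If $\lambda>0$, then almost surely*
$$E[S_{t-1}^\top S_{t-1}\mid\mathcal H_{t-1}]\succeq\frac{\lambda N^2}{16}\bar D_t.$$

*Proof.* Condition on $\mathcal H_{t-1}$ and drop the time indices. Fix $w\in\mathbb R^N$ and put $u=X^\top w$. On the space of $n\times N$ matrices, consider the vector field
$$\phi(A)=Z\Sigma^{-1}u\,w^\top.$$
Let $Z_i$ be row $i$ of $Z$. When row $i$ of $A$ moves in direction $w^\top$, the derivative of $Z_i$ is $u^\top$, and the derivative of $\Sigma$ is $\lambda(uZ_i+Z_i^\top u^\top)$. Also $u^\top\Sigma^{-1}u=w^\top Dw$. Summing the resulting derivatives of $Z_i\Sigma^{-1}u$ over $i$ gives
$$\operatorname{div}\phi=\big(n-\lambda\operatorname{tr}(Z\Sigma^{-1}Z^\top)\big)\,w^\top Dw-\lambda|Z\Sigma^{-1}u|^2.$$
Since $\lambda Z^\top Z\preceq\Sigma$,
$$\lambda\operatorname{tr}(Z\Sigma^{-1}Z^\top)\le p,\qquad\lambda|Z\Sigma^{-1}u|^2\le w^\top Dw.$$
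Therefore $\operatorname{div}\phi\ge(n-p-1)\,w^\top Dw\ge\frac N4w^\top Dw$.

The field $\phi$ and its divergence are bounded. By (6), the conditional density is smooth and bounded by a multiple of the Gaussian density, and its score grows at most polynomially. We may thus integrate by parts:
$$\frac N4w^\top\bar Dw\le E\operatorname{div}\phi=-E\langle Sw,Z\Sigma^{-1}u\rangle\le\big(E|Sw|^2\big)^{1/2}\big(w^\top\bar Dw/\lambda\big)^{1/2}.$$
Rearranging proves the claim. ∎

Together with (7), Lemma 3 says that in conditional mean a run increases the information about $A$ by a factor of at most $1+O(p/N^2)$, and in at most $p_t$ directions. The next lemma adds up these increases. For $\kappa\ge2$, put
$$h=1+\frac{pT}{N^3},\qquad\mu=\frac{\lambda N^3}{T},\qquad v=\frac{2n}{\mu}\le\frac{18T}{\kappa N},\qquad U_t=vI+\sum_{i\le t}D_i^0.$$
The matrix $U_t$ is a function of $A$ and $\mathcal F_{t-1}$ alone.

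**Lemma 4 (Growth of information).** *If $\kappa\ge2$, then $E\log\det(U_T/v)\le32Nh$.*

*Proof.* Define
$$W_t=E\Big[nI+S_t^\top S_t+\mu\sum_{i\le t}D_i\ \Big|\ \mathcal H_t\Big],$$
so that $W_0=2nI$. The score $\nabla_A\ell_t$ has mean zero under $E_t$, so the cross terms in $S_t^\top S_t$ vanish in conditional mean. By (7),
$$E[W_t\mid\mathcal H_{t-1}]\preceq W_{t-1}+(2p\lambda+\mu)\bar D_t.$$
By Lemma 3, the matrix $W_{t-1}^{-1/2}\bar D_tW_{t-1}^{-1/2}$ has norm at most $16/(\lambda N^2)$. Its rank is at most $p_t$. Concavity and monotonicity of $\log\det$ therefore give
$$E[\log\det W_t\mid\mathcal H_{t-1}]\le\log\det W_{t-1}+\frac{16\,p_t}{N^2}\Big(2p+\frac{N^3}{T}\Big).$$
Summing over $t$ and using $\sum_tp_t\le T$, we obtain
$$E\log\det(W_T/n)\le N\log2+32pT/N^2+16N\le32Nh.$$
By (6), $U_T/v\preceq I+(\mu/n)\sum_tD_t$. Hence $E[U_T/v\mid\mathcal H_T]\preceq W_T/n$, and Jensen's inequality finishes the proof. ∎

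**Theorem 4 (Lower bound).** *Assume (A3), with $N\ge16$, $p\le N/8$ and $\kappa\ge1$. For every algorithm with budget $T$, there is an $f$ satisfying (A1) for which, with probability at least $1/2$,*
$$f(\hat x)-f^*>c\,\min\Big\{1,\ \frac{N^2}{T}\Big(1+\kappa e^{-CpT/N^3}\Big)\Big\}. \tag{8}$$

*Proof.* Probabilities below include the prior on $(A,\theta)$. Put $s_t=\sum_{i\le t}\nabla_\theta\ell_i$. By (6) and (7),
$$E|s_T|^2\le8T. \tag{9}$$

*Step 1: a poorly explored subspace.* Suppose that $\kappa\ge2$, and put $\tau=ve^{1024h}$. Let $\mathcal B$ be the event that at most $N/4$ eigenvalues of $U_T$ exceed $\tau$. Since $U_T\succeq vI$, Lemma 4 and Markov's inequality give $P(\mathcal B)\ge7/8$.

Intersect $\ker A$ with the span of the eigenvectors of $U_T$ whose eigenvalues are at most $\tau$, and let $\Pi$ project onto this intersection. Then $\Pi\preceq\tau U_T^{-1}$. On $\mathcal B$, the rank of $\Pi$ is at least $N/4$. Both $\Pi$ and $\mathcal B$ are determined by $(A,\mathcal F_T)$.

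*Step 2: the score on this subspace.* We use the standard determinant recursion for self-normalized sums, as in [9]. The matrix $U_t$ is fixed under $E_t$, and $U_t\succeq U_{t-1}$. By (6) and (7),
$$E_t[s_t^\top U_t^{-1}s_t]\le s_{t-1}^\top U_{t-1}^{-1}s_{t-1}+8\operatorname{tr}(U_t^{-1}D_t^0).$$
By concavity, $\operatorname{tr}(U_t^{-1}D_t^0)\le\log\det U_t-\log\det U_{t-1}$. Lemma 4 now yields
$$E|\Pi s_T|^2\le256Nh\tau\le C\,\frac T\kappa\,e^{CpT/N^3}.$$
Taking the smaller of this bound and (9), we get
$$E|\Pi s_T|^2\le\frac{CT}{1+\kappa e^{-CpT/N^3}}. \tag{10}$$
If $\kappa<2$, let $\Pi$ project onto $\ker A$ and let $\mathcal B$ be the sure event. Then (10) follows from (9) alone.

*Step 3: a small-ball bound.* This step is a variant of the van Trees argument [5]. Fix $\varepsilon>0$, and put
$$R=|\Pi(\theta-\hat x)|,\qquad\psi=\frac{\Pi(\theta-\hat x)}{\varepsilon+R^2}1_{\mathcal B},\qquad g=E\frac{1_{\mathcal B}}{\varepsilon+R^2}.$$
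Given $(A,\mathcal F_T)$, the vector $\psi$ is a smooth function of $\theta$, and
$$\operatorname{div}_\theta\psi\ge\frac{(\operatorname{rank}\Pi-2)1_{\mathcal B}}{\varepsilon+R^2}\ge\frac N8\,\frac{1_{\mathcal B}}{\varepsilon+R^2},\qquad|\psi|^2\le\frac{1_{\mathcal B}}{\varepsilon+R^2}.$$
The conditional density of $\theta$ has score $s^{\rm pr}+s_T$ and vanishes on the boundary of its support. Integration by parts and the Cauchy–Schwarz inequality give
$$\frac N8\,g\le g^{1/2}\big(E|\Pi(s^{\rm pr}+s_T)|^2\big)^{1/2}.$$
Consequently
$$P(\mathcal B,\ R^2\le\varepsilon)\le2\varepsilon g\le256\,\varepsilon\Big(\pi^2+\frac{E|\Pi s_T|^2}{N^2}\Big).$$
By (10), this is at most $1/4$ when $\varepsilon$ equals the right side of (8) with $c$ small enough.

*Step 4: conclusion.* The matrix $H$ acts as the identity on $\ker A$, so $\Pi x^*=\Pi\theta$. Hence $f(\hat x)-f^*\ge|\hat x-x^*|^2\ge R^2$, and
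$$P(f(\hat x)-f^*\le\varepsilon)\le\tfrac18+\tfrac14=\tfrac38.$$
Assumption (A1) holds with prior probability at least $7/8$. So some instance satisfying (A1) has success probability at most $3/7$. ∎

### 4.3 Minimax convergence rates

**Theorem 5 (Measurement complexity).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $N\ge16$, $1\le p\le N/8$, $1\le\kappa\le e^N$ and $0<\varepsilon\le\varepsilon_0$. Consider the least budget with which some algorithm achieves $Ef(\hat x)-f^*\le\varepsilon$ for every $f$ satisfying (A1).*

1. *Under (A3), this budget is $\Theta(\Psi_p(\varepsilon))$.*
2. *If the guarantee must hold for every noise satisfying (A2), it is $\Theta(\Psi_1(\varepsilon))$.*

*The lower bounds hold for all $\kappa\ge1$. They also hold if we only require error at most $\varepsilon$ with probability greater than $1/2$.*

*Proof.* Theorem 3 gives the upper bounds.

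Suppose that an algorithm has error at most $\varepsilon$ with probability greater than $1/2$ on every instance. Put $u=pT/N^3$ and $\zeta=p\kappa/(N\varepsilon)$. For small $\varepsilon_0$, Theorem 4 forces both $T\ge cN^2/\varepsilon$ and $ue^{Cu}\ge c\zeta$, where we may take $c\le1$. Since $1+ue^{Cu}\le e^{(C+1)u}$,
$$(C+1)u\ge\log(1+c\zeta)\ge c\log(1+\zeta).$$
Thus $T\ge c\Psi_p(\varepsilon)$.

For expected error, apply this to $3\varepsilon$, using Markov's inequality and $\Psi_p(3\varepsilon)\ge\Psi_p(\varepsilon)/3$. The lower bound in part 2 follows because (A3) with $p=1$ satisfies (A2). ∎

**Remark 1 (Error for a given budget).** Take $\varepsilon=C_1(N^2/T)(1+\kappa e^{-c_1pT/N^3})$. Then $\zeta\le ue^{c_1u}/C_1$, so $\Psi_p(\varepsilon)\le(c_1+2/C_1)T$. For large $C_1$ and small $c_1$, Theorem 3 attains this error within budget $T$, provided $\varepsilon\le1/2$ and $\kappa\le e^N$. Together with (8), this gives Table 1.

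**Remark 2 (First order versus second order).** The ratio of the optimal cost $\Psi_1(\varepsilon)$ to the first-order cost $N^2\kappa/\varepsilon$ is
$$\frac1\kappa+\frac{\log(1+\zeta)}{\zeta},\qquad\zeta=\frac{\kappa}{N\varepsilon}.$$
In the range of Theorem 5, first-order RDSA can therefore be improved by more than a constant factor exactly when both $\kappa$ and $\kappa/(N\varepsilon)$ are large.

**Corollary 1 (Cost of the Hessian).** *There are absolute constants $\kappa_0$ and $c_0>0$ such that the following holds under (A1) and (A3), for $\kappa_0\le\kappa\le e^N$ and $1\le p\le c_0N$. Finding a matrix $\hat H$ that satisfies $\frac12H\preceq\hat H\preceq2H$ with probability at least $3/4$ takes $\Theta((N^3/p)\log\kappa)$ measurements in the worst case.*

*Proof.* For the upper bound, apply Theorem 2 with $J=\lceil\log_2\kappa\rceil$ and $\beta=1/(4J)$, and return $\bar H_J/2$.

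Conversely, suppose that $T'$ measurements suffice. Follow them by the scheme of Section 2, with $\bar H=2\hat H$ (or $I$ if $\hat H$ is not positive definite), $\Lambda=4$, $\varepsilon=p/N$ and $\beta=1/16$. By Theorem 1 and Markov's inequality, the error is at most $8p/N$ with probability at least $\frac34\cdot\frac78>\frac12$. By (3), the additional cost is at most $C(N^3/p+N^2\log\kappa)$. Theorem 5 gives
$$T'+C\Big(\frac{N^3}{p}+N^2\log\kappa\Big)\ge c\,\frac{N^3}{p}\log\Big(1+\frac\kappa8\Big).$$
The claim follows when $\kappa_0$ is large and $c_0$ is small. ∎

## 5 Conclusions

For quadratic objectives under proportional noise, reducing the effective condition number by a constant factor costs order $N^3$ measurements. The three-measurement Hessian estimate of [11] achieves this order when it is clipped and its perturbations are shaped. No algorithm achieves a smaller order. In Gaussian least squares, sharing random numbers among $p\le N/8$ measurements lowers this cost by a factor of order $p$.

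The lower bound extends to any larger class of objectives and noise laws. The upper bound is proved only for quadratics, and it uses large perturbations. We have not optimized the constants or tested the scheme numerically. Two questions remain open here: the sharp dependence on the initial distance, and whether the same rate is attainable for nearly quadratic objectives.

## Appendix

### A. Proof of Proposition 1

Put $e_t=x_t-x^*$. Write the gradient estimate as $2He_t+\chi_t$, so that the $\chi_t$ are martingale differences. Let $f_\pm=f(x_t\pm\delta_td_t)$. Since $f_++f_-\ge2(1+\delta_t^2d_t^\top Hd_t)$, we have $f_+^2+f_-^2\ge8\delta_t^2d_t^\top Hd_t$. The two measurements have variances $2f_\pm^2$. Hence the conditional covariance of $\chi_t$ is at least
$$4E[dd^\top(d^\top Hd)]\succeq4(\operatorname{tr}H)I\succeq\kappa NI.$$
For the first inequality, note that $E[(w^\top d)^2d_i^2]=1+w_i^2(Ed_i^4-1)\ge1$ for every unit vector $w$.

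The recursion is linear in $e_1,\chi_1,\dots,\chi_T$. If $\chi_t=-2He_1$ for all $t$, then $e_t$ is constant. It follows that there are deterministic matrices $L_t$, with sum $L$, such that
$$\hat x-x^*=(I-2LH)e_1-\sum_{t\le T}L_t\chi_t.$$
Let $P$ project onto the first eigenspace of $H$ described in the statement, of dimension $r=\lceil N/2\rceil$, so that $HP=P$. Draw $x^*$ uniformly from its unit sphere, and put $s=\|PLP\|_F$. The expected error is at least
$$E|P(\hat x-x^*)|^2\ge\frac{\|P-2PLP\|_F^2}{r}+\kappa N\sum_t\|PL_t\|_F^2\ge\frac{(\sqrt r-2s)^2}{r}+\frac{\kappa Ns^2}{T}.$$
If $s\le\sqrt r/4$, the first term is at least $1/4$. Otherwise the second is at least $\kappa N^2/(32T)$. ∎

### B. Proof of Lemma 2

We use Bernstein's inequality in the following form. Suppose that adapted variables $X_1,\dots,X_m$ satisfy
$$E[|X_i|^j\mid\text{past}]\le\tfrac12j!\,V^{j-1}\qquad\text{for all integers }j\ge2. \tag{11}$$
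Then their average differs from the average of their conditional means by more than $\gamma\le1$ with probability at most $2e^{-m\gamma^2/(4V)}$. This follows by iterating the moment generating function bound of [2, Theorem 2.10].

The unit sphere has a $1/4$-net with at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net [16, Lemmas 5.2 and 5.4].

Fix a unit vector $w$, and let $X_i$ be the quadratic form at $w$ of the $i$th matrix in the average $\hat B$. It suffices to prove (11), and to show that the conditional mean of $X_i$ is within $1/24$ of $w^\top Bw$. Taking $\gamma=1/24$ and $m=\lceil CV(N+\log(1/\beta))\rceil$ then gives $\|\hat B-B\|\le1/6$ with probability at least $1-\beta$.

**Case 1: asymmetric Bernoulli perturbations.** We have $f(0)\le3\kappa$ and $f(\pm\sqrt\kappa Qd)\le12N\kappa$. Given $d$ and the past, $Y$ has mean $d^\top Bd\le4N$ and variance at most $162N^2$. Its second moment is thus at most $200N^2$. Independence of the coordinates and $\operatorname{Var}(d_i^2)=2$ give $E[M\,d^\top Bd]=B$. Also
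$$w^\top Mw=\tfrac18(w^\top d)^2+\sum_iw_i^2\big(\tfrac38d_i^2-1\big),$$
so $|w^\top Mw|\le\frac18(w^\top d)^2+1$. Hence $E|w^\top Mw|\le5/4$. By Hoeffding's inequality, $E|w^\top Mw|^j\le C^jj!$.

Since $|Y-Y^c|\le Y^2/(6000N^2)$, the bias of $X_i$ is at most $\frac54\cdot\frac{200}{6000}=\frac1{24}$. Conditioning on $d$ first gives
$$E[|X_i|^j\mid\text{past}]\le C^jj!\,(6000N^2)^{j-2}\cdot200N^2.$$
So (11) holds with $V=CN^2$. Each repetition uses three measurements.

**Case 2: common random numbers.** For a unit vector $u$, the matrix $E[Puu^\top P]$ is invariant under the orthogonal maps that fix $u$. It is therefore a combination of $uu^\top$ and $I$. The identities
$$E|Pu|^2=\frac kN,\qquad E|Pu|^4=\frac{k(k+2)}{N(N+2)}$$
show that the coefficients are $\alpha$ and $\alpha'$. By linearity,
$$Ezz^\top=\alpha B+\alpha'(\operatorname{tr}B)I,\qquad E|z|^2=\frac kN\operatorname{tr}B.$$
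The estimate is thus unbiased.

From the formulas for $\alpha$ and $\alpha'$, we have $0\le\alpha'N/k\le1/N$ and $\alpha\ge k^2/(2N^2)$. Consequently
$$|X_i|\le\frac{2N^2}{k^2}\max\{(w^\top z)^2,\ |z|^2/N\}.$$
Given $P$, the variable $w^\top z$ is centered Gaussian with variance at most $|Pw|^2\le1$. For $j\ge2$, it follows that
$$E(w^\top z)^{2j}\le2^jj!\,E|Pw|^4\le2^jj!\cdot3k^2/N^2.$$
By convexity, the same bound holds for $E(|z|^2/N)^j$. So (11) holds with $V=CN^2/k^2$. Each run uses $2k+1$ measurements and $k\ge p/4$, which gives the stated count. ∎
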